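\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{tikz}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\NP}{\mathtt{NP}}
\newcommand{\PPAD}{\mathtt{PPAD}}
\newcommand{\SAT}{\textsc{3-SAT}}
\newcommand{\PBG}{$\langle 1,2\rangle$-\textsc{Planar Bimatrix Game}}

\title{A Short Proof of the NP-hardness of Uniform Nash Equilibria
on Planar Bimatrix Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ishizuka and Kamiyama (2022) showed that deciding whether a planar bimatrix
game has a uniform Nash equilibrium is $\NP$-complete, even if the row player
has one non-zero payoff value and the column player has two. We give a short,
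self-contained proof of their theorem. The reduction starts from ordinary
\SAT{} and needs no crossover gadget: it replaces every edge of a cylindrical
grid by one gadget of constant size. It also shows that the problem stays
$\NP$-complete when the row payoffs lie in $\{0,1\}$, the column payoffs lie
in $\{0,1,3\}$, and the digraph of the game has bounded degree.
\end{abstract}

\section{Introduction}

How hard it is to find a Nash equilibrium is a basic question shared by game
theory and complexity theory. The problem lies in the class $\PPAD$
\cite{Pap94} and is complete for it \cite{DGP09}, already for two players
\cite{CDT09}. It stays hard for two-player \emph{win-lose} games, whose
payoffs are all $0$ or $1$ \cite{AKV05}.

One may instead ask for equilibria of a simple form. An equilibrium is
\emph{uniform} if each player draws a strategy uniformly from some set. Such
an equilibrium need not exist, and Bonifaci, Di Iorio, and Laura \cite{BIL08}
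proved that deciding its existence is $\NP$-complete for win-lose bimatrix
games. The picture changes when the non-zero payoffs form a planar digraph.
Addario-Berry, Olver, and Vetta \cite{AOV07} showed that a planar win-lose
game always has a uniform equilibrium, and that one can be found in polynomial
time.

Ishizuka and Kamiyama \cite{IK22} proved that one more payoff value for one
player makes the planar problem $\NP$-complete. Given a formula with $n$
variables and $m$ clauses, they first join variable gadgets and clause gadgets
through a central vertex, using the payoffs $1$ and $m+n$. They then replace
each crossing by a gadget with $\Theta(m+n)$ vertices, and translate
equilibria between the two resulting games.

\subsection{Our Results}

We reprove the theorem of \cite{IK22} with a single gadget, which has at most
ten inner vertices. The only hardness result that we use is the
$\NP$-completeness of ordinary, non-planar \SAT. The construction also gives
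two restrictions that the one in \cite{IK22} does not:
\begin{enumerate}[label=(\arabic*)]
  \item the payoffs are fixed, lying in $\{0,1\}$ for the row player and in
  $\{0,1,3\}$ for the column player;
  \item the digraph of the game has maximum degree at most $12$.
\end{enumerate}

\paragraph{Technical Overview}
Draw the variables as concentric rings and the clauses as radial spokes. We
try to direct edges so that each vertex we enter sends out at least three
units. A spoke edge carries one unit and a ring edge carries two. A ring edge
carries three if its direction satisfies the clause at its tail. Spoke edges
alone never suffice, so a ring that is entered must be directed cyclically,
and this gives a truth value. A walk along a spoke must stop somewhere, and it
can stop only at a true literal. Hence the points where rings cross spokes are
ordinary vertices, and the construction is planar from the start. We also need
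no device that forces every variable to be assigned, because a partial
assignment satisfying all clauses is enough.

Several ingredients come from earlier work. The description of equilibria by
digraphs is that of \cite{AOV07,BIL08}, in the weighted form of \cite{IK22}.
We borrow two devices from the crossing gadget of \cite{IK22}: balancing one
heavy arc against several light ones, and excluding a vertex by placing a
light arc next to a heavy one. The first step in the converse direction of
Lemma~\ref{lem:game} is the argument of \cite[Lemma~2.3]{IK22}. Our
intermediate problem is a variant of orientation with lower bounds on weighted
degrees. Problems of that kind are known to be hard on planar graphs; see the
constraint logic of Hearn and Demaine \cite{HD09} and the work of Asahiro et
al.\ \cite{AJMO11}. Encoding a truth value by a direction of travel is
familiar from the textbook reduction to Hamiltonian path. None of these
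results is assumed below.

\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$, and $\mathbb Z_m$ for the integers modulo $m$.

\subsection{Bimatrix Games}

A \emph{bimatrix game} consists of disjoint finite sets $R$ of \emph{rows} and
$C$ of \emph{columns}, and non-negative rational $R\times C$ matrices $M_R$
and $M_C$. If the players choose $r\in R$ and $c\in C$, the row player
receives $M_R(r,c)$ and the column player receives $M_C(r,c)$. It is a
\emph{$\langle 1,2\rangle$-bimatrix game} if $M_R$ takes at most one non-zero
value and $M_C$ takes at most two.

A pair of probability distributions on $R$ and $C$ is a \emph{Nash
equilibrium} if neither player can raise their expected payoff by changing
their own distribution. Equivalently, every pure strategy that has positive
probability is a best response to the opponent's distribution. The equilibrium
is \emph{uniform} if both distributions are uniform on their supports.

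\subsection{Edge-Weighted Digraphs Induced by Bimatrix Games}

Put $w(r,c)=M_R(r,c)$ and $w(c,r)=M_C(r,c)$ for $r\in R$ and $c\in C$. The
\emph{digraph of the game} has vertex set $R\cup C$, and an arc $(u,v)$ of
weight $w(u,v)$ whenever $w(u,v)>0$. Every bipartite digraph with sides $R$
and $C$ and positive rational weights describes a game in this way. The game
is \emph{planar} if its digraph is planar. The \emph{degree} of a vertex
counts both incoming and outgoing arcs.

For $S\subseteq R\cup C$ and a vertex $v$, let $f_S(v)$ be the total weight of
the arcs from $v$ into $S$.

\begin{definition}
A set $S$ that meets both $R$ and $C$ is an \emph{equilibrium set} if every
row in $S$ maximizes $f_S$ over $R$ and every column in $S$ maximizes $f_S$
over $C$.
\end{definition}

These sets induce the undominated out-regular subgraphs of \cite{IK22}.

\begin{lemma}\label{lem:sets}
A bimatrix game has a uniform Nash equilibrium if and only if its digraph has
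an equilibrium set.
\end{lemma}
\begin{proof}
Let $S$ meet both sides. Against the uniform distribution on $S\cap C$, a row
$r$ earns $f_S(r)/|S\cap C|$. So the best responses are the rows that maximize
$f_S$, and the same holds for columns. Thus the uniform distributions on
$S\cap R$ and $S\cap C$ form a Nash equilibrium exactly when $S$ is an
equilibrium set.
\end{proof}

\subsection{Decision Problems}

\begin{definition}[\SAT]
Given a CNF formula with at most three literals per clause, decide whether it
is satisfiable.
\end{definition}

This problem is $\NP$-complete \cite{Coo71,Kar72}.

\begin{definition}[\PBG]
Given a planar $\langle 1,2\rangle$-bimatrix game, decide whether it has a
uniform Nash equilibrium.
\end{definition}

\section{On the Complexity of $\langle 1,2\rangle$-Planar Bimatrix Games}

The first sentence of the following theorem is the main result of
\cite{IK22}.

\begin{theorem}\label{thm:main}
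\PBG{} is $\NP$-complete. It remains so when $M_R$ has entries in $\{0,1\}$,
$M_C$ has entries in $\{0,1,3\}$, and the digraph of the game has maximum
degree at most $12$.
\end{theorem}

By Lemma~\ref{lem:sets}, an equilibrium set is a certificate, and it can be
checked in polynomial time. So the problem is in $\NP$, and the theorem
follows from the next lemma.

\begin{lemma}\label{lem:reduction}
From an instance $\phi$ of \SAT{} one can construct, in polynomial time, the
digraph $G_\phi$ of a planar game that obeys the restrictions of
Theorem~\ref{thm:main} and has an equilibrium set if and only if $\phi$ is
satisfiable.
\end{lemma}

Section~\ref{sec:cylinder} expresses satisfiability as an orientation problem
on a cylindrical grid. Section~\ref{sec:game} turns that problem into a game,
edge by edge.

\section{Proof of Lemma \ref{lem:reduction}}

\subsection{Reduction from \SAT{} to Orienting a Cylinder}
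\label{sec:cylinder}

Let $\phi$ have variables $x_1,\dots,x_n$ and clauses $C_j$, $j\in\mathbb
Z_m$. By repeating clauses, we may assume that $m\ge3$.

Let $H$ be the graph on $[n]\times\mathbb Z_m$ formed by the following cycles
and paths. For each $i$, \emph{ring} $i$ is the cycle
$(i,0),(i,1),\dots,(i,m-1),(i,0)$. For each $j$, \emph{spoke} $j$ is the path
$(1,j),\dots,(n,j)$. Drawing the rings as concentric circles and the spokes as
radial segments shows that $H$ is planar.

Each edge $uv$ of $H$ gives two opposite \emph{darts}, $d=(u,v)$ and $\bar
d=(v,u)$. The dart $(u,v)$ \emph{leaves} $u$ and has \emph{head} $v$. We give
each dart $d$ a \emph{capacity} $\kappa(d)$:
\begin{itemize}
  \item the \emph{forward} ring dart from $(i,j)$ to $(i,j+1)$ has capacity
  $3$ if $C_j$ contains $x_i$, and $2$ otherwise;
  \item the \emph{backward} ring dart from $(i,j)$ to $(i,j-1)$ has capacity
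  $3$ if $C_j$ contains $\neg x_i$, and $2$ otherwise;
  \item every spoke dart has capacity $1$.
\end{itemize}
Given a set $D$ of darts, call a vertex \emph{active} if it is the head of a
dart in $D$. We say that $D$ is \emph{feasible} if it is non-empty and
\begin{enumerate}[label=(F\arabic*)]
  \item $D$ contains no two opposite darts;
  \item at each active vertex, the darts of $D$ leaving it have total capacity
  at least $3$.
\end{enumerate}

\begin{lemma}\label{lem:cylinder}
The formula $\phi$ is satisfiable if and only if $H$ has a feasible set of
darts.
\end{lemma}
\begin{proof}
Take a satisfying assignment. Direct ring $i$ forward if $x_i$ is true, and
backward otherwise. For each $j$, choose a variable $x_i$ whose value
satisfies $C_j$, and direct all edges of spoke $j$ toward $(i,j)$. The chosen
vertex $(i,j)$ is left by a ring dart of capacity $3$. Every other vertex of
the spoke is left by a ring dart and a spoke dart, of total capacity at least
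$2+1$. So this orientation is feasible.

Conversely, let $D$ be feasible. The spoke darts leaving a vertex have total
capacity at most $2$. By (F2), each active vertex is therefore left by a ring
dart of $D$. The head of that dart is active too, and by (F1) the ring dart of
$D$ leaving it continues in the same direction. Going around the ring, we see
that if a ring has an active vertex, then all its vertices are active and $D$
contains all its darts of one direction. By (F1), $D$ contains none of the
other direction. Set $x_i$ to true if $D$ contains the forward darts of ring
$i$, and to false otherwise.

Fix a clause $C_j$. Since $D\ne\emptyset$, some ring consists of active
vertices, so spoke $j$ has an active vertex. Starting there, follow spoke
darts of $D$ for as long as possible. By (F1) the walk never turns back, so it
stops at an active vertex $(i,j)$ that no spoke dart of $D$ leaves. The only
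dart of $D$ leaving $(i,j)$ is its ring dart, which has capacity $3$ by (F2).
If this dart is forward, then $x_i$ is true and $C_j$ contains $x_i$. If it is
backward, then $x_i$ is false and $C_j$ contains $\neg x_i$. In both cases
$C_j$ is satisfied.
\end{proof}

\subsection{From the Cylinder to a Planar Game}
\label{sec:game}

We now define $G_\phi$. Every vertex of $H$ is a column. For each dart
$d=(u,v)$, add a column $c_d$, rows $r_d$ and $p_d^1,\dots,p_d^{\kappa(d)}$,
and the arcs
\[
  u \xrightarrow{\;1\;} p_d^k \xrightarrow{\;1\;} c_d
    \xrightarrow{\;3\;} r_d \xrightarrow{\;1\;} v
  \qquad (1\le k\le \kappa(d)),
\]
whose weights are written above them. Finally, for each edge of $H$, pick
exactly one of its two darts, say $d$, and add a \emph{guard arc}
$(c_d,r_{\bar d})$ of weight $1$.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=stealth,
  col/.style={draw,circle,minimum size=8mm,inner sep=1pt},
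  row/.style={draw,rectangle,minimum size=7mm,inner sep=1pt}]
  \node[col] (u)  at (0,0)      {$u$};
  \node[col] (v)  at (10,0)     {$v$};
  \node[row] (p1) at (2.5,2.6)  {$p_d^1$};
  \node[row] (p2) at (2.5,1.6)  {$p_d^2$};
  \node[row] (p3) at (2.5,0.6)  {$p_d^3$};
  \node[col] (c)  at (5,1.6)    {$c_d$};
  \node[row] (r)  at (7.5,1.6)  {$r_d$};
  \node[row] (q1) at (7.5,-1)   {$p_{\bar d}^1$};
  \node[row] (q2) at (7.5,-2.2) {$p_{\bar d}^2$};
  \node[col] (cc) at (5,-1.6)   {$c_{\bar d}$};
  \node[row] (rr) at (2.5,-1.6) {$r_{\bar d}$};
  \foreach \x in {p1,p2,p3} {\draw[->] (u)--(\x); \draw[->] (\x)--(c);}
  \foreach \x in {q1,q2}    {\draw[->] (v)--(\x); \draw[->] (\x)--(cc);}
  \draw[->,very thick] (c)--node[above]{$3$}(r);
  \draw[->,very thick] (cc)--node[below]{$3$}(rr);
  \draw[->] (r)--(v);
  \draw[->] (rr)--(u);
  \draw[->,dashed] (c)--node[right=3pt]{guard}(rr);
\end{tikzpicture}
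\caption{The gadget for an edge $uv$, where $d=(u,v)$, $\kappa(d)=3$, and
$\kappa(\bar d)=2$. Circles are columns and squares are rows. Arcs without a
number have weight $1$.}
\label{fig:gadget}
\end{figure}

The digraph $G_\phi$ is planar. Indeed, in a thin neighborhood of each edge of
$H$, draw the vertices and arcs of its two darts side by side, with the guard
arc between them, as in Figure~\ref{fig:gadget}. Arcs leaving rows have weight
$1$, and arcs leaving columns have weight $1$ or $3$. A vertex of $H$ has at
most $4$ incoming and $3+3+1+1$ outgoing arcs, and all other vertices have
degree at most $5$. There are $O(nm)$ vertices, and the construction takes
polynomial time. Together with Lemma~\ref{lem:cylinder}, the next lemma
therefore proves Lemma~\ref{lem:reduction}.

\begin{lemma}\label{lem:game}
The graph $H$ has a feasible set of darts if and only if $G_\phi$ has an
equilibrium set.
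\end{lemma}
\begin{proof}
Let $D$ be feasible. For each active vertex $v$, choose exactly three rows
$p_d^k$ such that $d\in D$ and $d$ leaves $v$; this is possible by (F2). Let
$S$ consist of the active vertices, the chosen rows, and the vertices $c_d$
and $r_d$ for all $d\in D$. Every row of $G_\phi$ has a single outgoing arc,
and for a row in $S$ this arc ends in $S$. So the rows in $S$ attain the
maximum value $f_S=1$. For the columns, we have
\[
  f_S(v)=\begin{cases}3 & \text{if $v$ is active},\\
                      0 & \text{otherwise},\end{cases}
  \qquad
  f_S(c_d)\begin{cases}=3 & \text{if } d\in D,\\
                       \le 1 & \text{otherwise}.\end{cases}
\]
Here we used (F1): if $d\in D$, then $r_{\bar d}\notin S$, so a guard arc
leaving $c_d$ contributes nothing. Thus the columns in $S$ attain the maximum
value $f_S=3$, and $S$ is an equilibrium set.

Conversely, let $S$ be an equilibrium set. Every vertex of $G_\phi$ has an
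incoming arc and $S$ meets both sides, so the maximum of $f_S$ is positive on
each side. Hence
\begin{equation}\label{eq:out}
  \text{every vertex of $S$ has an out-neighbor in $S$.}
\end{equation}
Put $D=\{d : c_d\in S\}$. A walk in $G_\phi$ visits the four types of vertices
in the cyclic order $v,p,c,r$. So by \eqref{eq:out}, $D$ is non-empty and $S$
contains some row $r_e$. Then $f_S(c_e)\ge3$, and therefore
\begin{equation}\label{eq:three}
  \text{every column in $S$ has $f_S\ge3$.}
\end{equation}
A guard arc has weight only $1$, so \eqref{eq:three} gives $r_d\in S$ for
every $d\in D$.

To check (F1), suppose that $d,\bar d\in D$, where the guard arc of this edge
leaves $c_d$. Then $r_d,r_{\bar d}\in S$, and so $f_S(c_d)=4>3=f_S(c_{\bar
d})$. This contradicts $c_{\bar d}\in S$.

To check (F2), let $v$ be the head of a dart $d\in D$. Since $r_d\in S$,
\eqref{eq:out} gives $v\in S$. By \eqref{eq:three}, $S$ contains at least
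three rows $p_e^k$ whose darts $e$ leave $v$. For each of them, \eqref{eq:out}
gives $c_e\in S$, that is, $e\in D$. A dart $e$ has only $\kappa(e)$ such
rows, so the darts of $D$ leaving $v$ have total capacity at least $3$. Hence
$D$ is feasible.
\end{proof}

\end{document}
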